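\documentclass[12pt]{article}
\usepackage{a4,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\XX}{\mathfrak{X}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\begin{center}
{\large\bf Canonical von Mises statistics with bounded Banach-valued kernels
under summable $\varphi$-mixing:\\ reduction to independent observations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent Consider a stationary sequence in a Polish space with summable
$\varphi$-mixing coefficients, and a bounded canonical kernel of any order with
values in any separable Banach space. We prove a maximal inequality of
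Hoeffding type for the corresponding von Mises statistics. The kernel enters
only through expected norms of sums over \emph{independent} observations, and
no logarithmic factor is lost. The inequality has an explicit remainder, which
tends to zero as the sample grows and can be dropped under exponential mixing.
We also approximate the statistics by those of independent blocks, using a
coupling that does not depend on the kernel. It follows that canonical
$V$-processes indexed by countable uniformly bounded classes converge weakly
and obey a bounded law of the iterated logarithm under the uniform entropy
condition known from the independent case.

\medskip
\noindent{\it Keywords and phrases}: stationary sequence, $\varphi$-mixing,
canonical $U$- and $V$-statistics, $V$-process, Banach space, decoupling,
exponential inequality.
\end{abstract}

\begin{center}
{\bf 1. Introduction. Earlier results}
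\end{center}

This paper concerns canonical $V$-statistics of a stationary $\varphi$-mixing
sequence whose kernels take values in a Banach space. The main example is a
family of real statistics indexed by a class of kernels, with the supremum
norm. We show that the tails of such statistics are controlled by expectations
computed for independent observations. A common approach to dependent data
expands the kernel in a series. Here we decompose the sample instead. For this
reason we need no smoothness of the kernel and no geometric property of the
space.

We first fix the notation. Let $X_1,X_2,\dots$ be a stationary sequence in a
Polish space $\XX$, with marginal distribution $F$. Starred variables are
independent with distribution $F$. The letter $\BB$ denotes a separable Banach
space.

\begin{definition}
A bounded Borel function $f\colon\XX^m\to\BB$ is a {\it canonical kernel of
order $m$} if $\int f(t_1,\dots,t_m)\,F(dt_i)=0$ for each $i\le m$ and all
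values of the other arguments.
\end{definition}

The {\it von Mises statistic}, or {\it $V$-statistic}, with kernel $f$ is
\begin{equation}\label{V}
V_n=V_n(f):=n^{-m/2}\sum_{1\le j_1,\dots,j_m\le n}f(X_{j_1},\dots,X_{j_m}).
\end{equation}
Summing over distinct indices only gives a {\it $U$-statistic}. For a class
$\FF$ of real kernels, the family $\{V_n(f):f\in\FF\}$ is a {\it $V$-process}.

For independent observations the theory is well developed. The inequality of
Hoeffding, 1963, extends to real canonical kernels in the form
\begin{equation}\label{H}
\PP(|V_n|>x)\le C\exp\{-c\,(x/\sup|f|)^{2/m}\};
\end{equation}
see Borisov, 1991, and, for $U$-statistics, Arcones and Gin\'e, 1993. Sharper
bounds are due to Gin\'e et al., 2000, and Adamczak, 2006. For classes of
kernels, weak convergence under entropy conditions was proved in Nolan and
Pollard, 1988, and Arcones and Gin\'e, 1993. Maximal and exponential
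inequalities are given in Sherman, 1994, and Arcones and Gin\'e, 1994, and the
law of the iterated logarithm in Arcones and Gin\'e, 1995. These results on
classes rest on symmetrization and decoupling (see de la Pe\~na and Gin\'e,
1999), and both devices use independence.

For $\varphi$-mixing observations, Borisov and Volodko, 2009, 2015, considered
real kernels with absolutely summable coefficients in a uniformly bounded
orthonormal basis. They obtained (\ref{H}) with $\sup|f|$ replaced by a
multiple of the sum of the absolute values of the coefficients. The second of
these papers, which is our starting point, needs only
$\sum_k\varphi(k)<\infty$. Maxima over the sample size were studied in Borisov
and Zhechev, 2018. Shen et al., 2020, used Fourier expansions of the kernel
under geometric strong mixing.

Other results need no expansion but still treat one real kernel. Moment
bounds under absolute regularity go back to Yoshihara, 1976; see Giraudo, 2026,
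for recent work. The exponential inequality of Han, 2018, is on the scale of
nondegenerate statistics. Duchemin et al., 2023, treated canonical kernels of
order two for a class of uniformly ergodic Markov chains, with additional
factors $\log n$. For classes of kernels, Arcones and Yu, 1994, proved a
central limit theorem under absolute regularity in the nondegenerate case,
where the canonical terms of order two and higher only have to be negligible.

A general norm causes the following difficulty. One can couple the sample with
independent blocks, but their length must grow with $n$. Comparing these
blocks with independent observations by the triangle inequality then costs a
power of the block length. Even under exponential mixing this is a power of
$\log n$, which is too much for a limit theorem.

The goal of this paper is to remove this loss, in every order and every
separable Banach space, under the mixing condition of Borisov and Volodko, 2015.

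\begin{center}
{\bf 2. Main results for $\varphi$-mixing observations}
\end{center}

\begin{definition}
The {\it $\varphi$-mixing coefficients} of a sequence $\{X_j\}$ are
$\varphi(0):=1$ and
$$
\varphi(k):=\sup|\PP(G'\mid G)-\PP(G')|,\qquad k\ge1,
$$
where the supremum is over all $j\ge1$, all $G\in\sigma(X_i:i\le j)$ with
$\PP(G)>0$, and all $G'\in\sigma(X_i:i\ge j+k)$.
\end{definition}

Our only assumption on the dependence is
\begin{equation}\label{Phi}
\Phi:=\sum_{k\ge0}\varphi(k)<\infty .
\end{equation}
Since $\varphi$ is nonincreasing, $\varphi(k)\le\Phi/(k+1)$ and
$k\varphi(k)\to0$. From now on $C$ denotes constants that depend only on $m$
and $\Phi$.

We now describe the quantities that come from the independent case. Choose a
set $I\subset\{1,\dots,m\}$, sample sizes $k_i\le n$ for $i\in I$, and points
$t_i\in\XX$ for $i\notin I$. Put
$$
D:=\prod_{i\in I}k_i^{-1/2}\sum_{j_i\le k_i,\ i\in I}f(y_1,\dots,y_m),
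\qquad
y_i:=\begin{cases}X^*_{i,j_i},&i\in I,\\ t_i,&i\notin I.\end{cases}
$$
Thus each argument is either fixed or runs over its own independent sample. Let
$A_r(f,n)$ be the supremum of $\E\|D\|$ over all such choices with $|I|=r$. The
supremum over the points $t_i$ stands outside the expectation, and
$A_0(f,n)=\sup\|f\|$. Finally, set
$$
A(f,n,u):=\sum_{r=0}^m A_r(f,n)\,u^{(m-r)/2}.
$$

\begin{theorem}\label{T1}
Let $(\ref{Phi})$ hold, and let $f$ be a bounded canonical kernel of order $m$
with values in a separable Banach space. Then, for all $n\ge1$ and $u\ge1$,
\begin{equation}\label{main}
\PP\Big(\max_{k\le n}\Big(\frac kn\Big)^{m/2}\|V_k\|>C\,A(f,n,u)\Big)
\le e^{-u}+2^{m+1}\sqrt{\frac nu}\;\varphi\big(\lceil\sqrt{nu}\,\rceil\big).
\end{equation}
The same bound holds if the sum in $(\ref{V})$ is restricted to distinct
indices.
\end{theorem}

\begin{remark}\label{R1}
The last term of (\ref{main}) is at most $2^{m+1}\Phi/u$ and tends to zero as
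$n\to\infty$. Suppose that $\varphi(k)\le c_1e^{-c_2k}$, as for a uniformly
ergodic Markov chain. Then this term is $O(e^{-c_2u/2})$ for $u\le n$, and the
event in (\ref{main}) is empty for $u\ge n$. So in this case (\ref{main}) holds
without the last term, with a constant depending on $m,c_1,c_2$.
\end{remark}

\begin{remark}
In a Hilbert space, orthogonality gives $A_r(f,n)\le\sup\|f\|$, and
(\ref{main}) is a maximal form of (\ref{H}) with a remainder. The inequality of
Borisov and Volodko, 2015, has no remainder. For their kernels and slowly
decreasing $\varphi$ it therefore remains better in the far tail.
\end{remark}

The second theorem reduces limit theorems to the independent case.

\begin{theorem}\label{T2}
Let $(\ref{Phi})$ hold, fix $m$, and let $q$ run over the powers of two. For
each $q$ and all large $n$, one can construct, jointly with $X_1,\dots,X_n$,
independent copies $Y_1,\dots,Y_N$ of $(X_1,\dots,X_q)$, where $Nq/n\to1$, with
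the following property. Let $V_{n,q}(f)$ be $n^{-m/2}$ times the sum of $f$
over all $m$-tuples of the $Nq$ coordinates of $Y_1,\dots,Y_N$. Then, for every
$x>0$,
\begin{equation}\label{appr}
\lim_{q\to\infty}\limsup_{n\to\infty}\ \sup_f\
\PP\big(\|V_n(f)-V_{n,q}(f)\|>x\big)=0.
\end{equation}
The supremum is over all separable Banach spaces and all bounded canonical
kernels of order $m$ with $A(f,n,1)\le1$.
\end{theorem}

For a class $\FF$ of real kernels, let $H(\varepsilon)$ be the supremum, over
all probability measures $Q$ on $\XX^m$, of the logarithm of the least number
of balls of radius $\varepsilon$ in $L_2(Q)$ that cover $\FF$. Put
$J_r:=\int_0^1(1+H(\varepsilon))^{r/2}d\varepsilon$.

\begin{corollary}
Let $(\ref{Phi})$ hold. Let $\FF$ be a countable class of real canonical
kernels of order $m$, bounded by $1$ in absolute value, with $J_m<\infty$.
Then{\rm:}

{\rm(i)} inequality $(\ref{main})$ holds with $\sup_{f\in\FF}|V_k(f)|$ in place
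of $\|V_k\|$ and with $\sum_{r=0}^mJ_ru^{(m-r)/2}$ in place of $A(f,n,u)${\rm;}

{\rm(ii)} the process $\{V_n(f):f\in\FF\}$ converges in distribution in
$\ell^\infty(\FF)$ to a tight limit{\rm;}

{\rm(iii)} $\limsup_{n}\,(\log\log n)^{-m/2}\sup_{f\in\FF}|V_n(f)|\le C$ almost
surely.
\end{corollary}

\begin{remark}
The condition $J_m<\infty$ is the usual one for independent observations. If
$H(\varepsilon)\le v\log(e/\varepsilon)$ with $v\ge1$, as for
Vapnik--Chervonenkis subgraph classes and their normalized Hoeffding
projections, then the threshold in (i) is at most $C(v+u)^{m/2}$.
\end{remark}

\begin{remark}
The proofs start from a form of the coupling of Berbee, 1979, in which the
\emph{past} is replaced by an independent copy. Under $\varphi$-mixing the
failure event can be made independent of the past, and also of its copy
(Lemma~\ref{coup}). The error is then made of independently thinned samples,
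which are small in every norm. We iterate this as in the doubling argument of
Ibragimov, 1975. The variance is replaced by a version of Pisier's central limit
norm (see Ledoux and Talagrand, 1991, Chapter~10). Random colouring
(Lemma~\ref{prod}) is a standard decoupling device. The use of the extreme
indices in Lemma~\ref{block} follows Yoshihara, 1976, and Lemma~\ref{rio} is due
to Rio, 2000.
\end{remark}

\noindent{\it Proof of Theorem \ref{T1}}. Fix $n$ and $u\ge1$. We extend the
probability space by independent uniform variables whenever this is needed. For
a random element $Z$ of $\BB$ we write $\|Z\|_p:=(\E\|Z\|^p)^{1/p}$. Put
$\psi(\ell):=\sum_{k\le\ell}k\varphi(k)$. By (\ref{Phi}),
\begin{equation}\label{psi}
\psi(\ell)\le\Phi\ell,\qquad \psi(\ell)=o(\ell),\qquad
\sum_{j\ge0}2^{-j}\psi(2^j)\le2\Phi .
\end{equation}

\medskip\noindent{\it Step 1. Two seminorms on random measures}.
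All random measures below are finite linear combinations of point masses on
$\XX^a$, $a\le m$, with bounded total variation $|\nu|$. We write
$f(\nu):=\int f\,d\nu$ and $\mu_T:=\sum_{i\in T}\delta_{X_i}$. Thus
$V_n=n^{-m/2}f(\mu_{[1,n]}^{\otimes m})$. An {\it $\ell$-block} is the counting
measure of a copy of $(X_1,\dots,X_\ell)$.

Call $\pi=\pi_1\otimes\dots\otimes\pi_a$ {\it standard} if its factors are
independent and each of them is either $k^{-1/2}\sum_{j\le k}\delta_{X_j^*}$
with $k\le n$, or $\sqrt u\,\delta_t$ with a fixed $t\in\XX$. For $p\ge2$ put
$$
|f|_p:=\sup_{\pi\ {\rm standard}}\|f(\pi)\|_p,\qquad
[\nu]_p:=\sup_{|f|_p\le1}\|f(\nu)\|_p,\qquad
\la\nu\ra:=\sup_{|f|_2\le1}\E\|f(\nu)\|.
$$
The last two suprema are over all separable Banach spaces and all canonical
kernels of order $a$. They are seminorms in $\nu$. They depend only on the law
of $\nu$ and do not change when the variables are permuted. Since
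$\sup\|f\|\le u^{-a/2}|f|_p$, we have
\begin{equation}\label{triv}
\la\nu\ra\le[\nu]_2,\qquad \la\nu\ra\le u^{-a/2}\,\E|\nu|,\qquad
[\nu]_p\le u^{-a/2}(\E|\nu|^p)^{1/p}.
\end{equation}

\begin{lemma}\label{iid}
If $f$ has order $m$ and $2\le p\le(m+9)u$, then $|f|_p\le C\,A(f,n,u)$.
\end{lemma}

\begin{proof}
Let $Z=\|k^{-1/2}\sum_{j\le k}h(X_j^*)\|$. The martingale differences $d_j$ of
$Z-\E Z$ satisfy $|d_j|\le k^{-1/2}(\|h(X_j^*)\|+\E\|h(X_1)\|)$. The inequality
$\|\sum d_j\|_p^2\le(p-1)\sum\|d_j\|_p^2$ (Rio, 2009) therefore gives
$\|Z\|_p\le\E Z+2\sqrt p\,\|h(X_1)\|_p$.

Let $\pi=\pi_1\otimes\hat\pi$ be standard with $\pi_1$ random. Apply the last
bound conditionally on $\hat\pi$ and take $L_p$ norms. This yields
$$
\|f(\pi)\|_p\le\|g(\hat\pi)\|_p
+2\sqrt{p/u}\,\sup_t\|f(\sqrt u\,\delta_t\otimes\hat\pi)\|_p,
$$
where $g(y):=f(\pi_1\otimes\delta_y)$ is a kernel with values in $L_1(\BB)$.
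Induction on the number $r$ of random factors, for all Banach spaces at once,
gives
$$
\|f(\pi)\|_p\le\big(1+2\sqrt{p/u}\,\big)^r\sup_{\pi'\ {\rm standard}}\E\|f(\pi')\|.
$$
The last supremum is at most $A(f,n,u)$.
\end{proof}

\begin{lemma}\label{prod}
{\rm(a)} If $\nu$ and $\nu'$ are independent, then
$[\nu\otimes\nu']_p\le[\nu]_p[\nu']_p$.

{\rm(b)} Let the tuples $(\nu_b^1,\dots,\nu_b^s)$, with $b$ in a finite set, be
independent. Then
$$
\Big[\sum_{b_1,\dots,b_s\ {\rm distinct}}
\nu^1_{b_1}\otimes\dots\otimes\nu^s_{b_s}\Big]_p
\le s^s\prod_{l\le s}\max_{R}\Big[\sum_{b\in R}\nu_b^l\Big]_p,
$$
where $R$ runs over all sets of indices.

{\rm(c)} Let $(\nu_b,\nu_b')$ be independent pairs of random measures on $\XX$,
and let $K\ge1$. Suppose that, for all $R$ and $1\le a\le m$,
$$
\Big[\sum_{b\in R}\nu_b^{\otimes a}\Big]_p,\
\Big[\sum_{b\in R}\nu_b'^{\otimes a}\Big]_p\le Kn^{a/2},\qquad
\Big[\sum_{b\in R}(\nu_b^{\otimes a}-\nu_b'^{\otimes a})\Big]_p\le\theta n^{a/2}.
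$$
Then $\big[(\sum_b\nu_b)^{\otimes m}-(\sum_b\nu_b')^{\otimes m}\big]_p
\le CK^{m-1}\theta n^{m/2}$.
\end{lemma}

\begin{proof}
(a) The function $t\mapsto f(\delta_t\otimes\nu')$ is a canonical kernel with
values in the separable space $L_p(\sigma(\nu');\BB)$. By Fubini's theorem,
$\|f(\nu\otimes\nu')\|_p\le[\nu]_p\sup_\pi\|f(\pi\otimes\nu')\|_p$, where $\pi$
is standard and independent of $\nu'$. For each $\pi$, repeat the argument in
the second group of variables. A product of independent standard measures is
standard, and (a) follows.

(b) Colour the indices with $s$ colours in all possible ways. The sum equals
$s^s$ times the average, over the colourings, of
$\bigotimes_{l\le s}\sum_{b\ {\rm of\ colour}\ l}\nu_b^l$. For each colouring
the factors are independent, so (a) applies.

(c) Expand the $m$th powers, and group the tuples $(b_1,\dots,b_m)$ by the
partition of $\{1,\dots,m\}$ that records their coincidences. Up to a
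permutation of the variables, a partition with classes of sizes
$a_1,\dots,a_s$ contributes the sum in (b) with $\nu_b^l=\nu_b^{\otimes a_l}$,
minus the same sum with primes. Replace the factors by the primed ones one at a
time and use (b).
\end{proof}

\noindent{\it Step 2. The coupling, and order one}.

\begin{lemma}\label{coup}
Let $\xi,\eta$ be random elements of Polish spaces. Suppose that the conditional
law of $\eta$ given $\xi$ is almost surely within $\varepsilon\le1$ of the law of
$\eta$ in total variation.

{\rm(a)} There are a copy $\xi'$ of $\xi$, independent of $\eta$, and an event
$\Gamma$ of probability $\varepsilon$ such that $\xi'=\xi$ outside $\Gamma$.
Moreover, $\Gamma$ is independent of $\xi$, and $\Gamma$ is independent of
$\xi'$.

{\rm(b)} There is a copy $\eta'$ of $\eta$, independent of $\xi$, with
$\PP(\eta'\ne\eta)\le\varepsilon$.
\end{lemma}

\begin{proof}
Let $P$ and $Q$ be the laws of $\xi$ and $\eta$, and let $Q_x$ be the
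conditional law. The measure $Q_x\wedge Q$ has mass at least $1-\varepsilon$.
Scale it down to a measure $M_x$ of mass exactly $1-\varepsilon$, and put
$M(dx,dy):=P(dx)M_x(dy)$. The measures
$$
P(dx)Q_x(dy)-M(dx,dy)\qquad\text{and}\qquad P(dx')Q(dy)-M(dx',dy)
$$
are nonnegative. Both have first marginal $\varepsilon P$, and their second
marginals coincide. Glue them along $y$, and let the resulting measure be the
law of $(\xi,\xi',\eta)$ on $\Gamma$. Outside $\Gamma$, let $(\xi,\eta)$ have
law $M$ and let $\xi'=\xi$. This proves (a). Gluing along $x$ instead proves
(b).
\end{proof}

We use Lemma \ref{coup} to {\it halve} a $2\ell$-block, where $\ell$ is a power
of two. Put $g:=\lfloor\ell^{1/3}\rfloor$ and apply part (a) with
$$
\xi=(X_1,\dots,X_{\ell-g}),\qquad \eta=(X_{\ell+1},\dots,X_{2\ell}),\qquad
\varepsilon=\varphi(g+1)\le\Phi\ell^{-1/3}.
$$
Using fresh randomness, complete $\xi'$ to a copy $(X_1',\dots,X'_\ell)$ of
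$(X_1,\dots,X_\ell)$ that is independent of $\eta$. Write
$$
\alpha:=\mu_{[1,\ell]}=\alpha_0+\gamma,\qquad \alpha_0:=\mu_{[1,\ell-g]},\qquad
\beta:=\mu_{[\ell+1,2\ell]},
$$
and define $\alpha',\alpha_0',\gamma'$ in the same way from the $X_i'$. Halving
replaces the $2\ell$-block $\alpha+\beta$ by the sum $\alpha'+\beta$ of two
independent $\ell$-blocks. The error is
\begin{equation}\label{err}
\alpha-\alpha'=1_\Gamma\,\alpha_0-1_\Gamma\,\alpha_0'+\gamma-\gamma'.
\end{equation}

\begin{lemma}\label{one}
If $k\ell\le n$, then a sum $\nu$ of $k$ independent $\ell$-blocks satisfies
$[\nu]_2\le C\sqrt{k\ell}$. If $\ell$ is a power of two and $2k\ell\le n$, then
a sum $\nu$ of $k$ independent copies of $\alpha-\alpha'$ satisfies
$[\nu]_2\le C\ell^{-1/6}\sqrt{k\ell}$.
\end{lemma}

\begin{proof}
Let $c(\ell)$ be the best constant in the first bound for a given $\ell$, and
let $c_j:=\max_{i\le j}c(2^i)$ for $2^j\le n$. By the definition of standard
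measures, $c_0\le1$. Cutting each block according to the binary expansion of
its length shows that $c(\ell)\le4c_j$ for $\ell<2^{j+1}$.

Let $\ell=2^j$, and halve $k$ independent $2\ell$-blocks independently. Given
the events $\Gamma$, the sum of the $k$ terms $1_\Gamma\alpha_0$ is a sum of
independent $(\ell-g)$-blocks. Their number has mean $\varepsilon k$. So this
sum has seminorm $[\,\cdot\,]_2$ at most $4c_j\sqrt{\varepsilon k\ell}$. The
same holds for the terms $1_\Gamma\alpha_0'$. By (\ref{err}), the total error
has seminorm at most
$$
8c_j\big(\sqrt{\varepsilon k\ell}+\sqrt{kg}\,\big)
\le Cc_j\ell^{-1/6}\sqrt{k\ell}.
$$
Hence $c_{j+1}\le c_j(1+C2^{-j/6})$. Thus $c_j\le C$, and both claims follow.
\end{proof}

\noindent{\it Step 3. Powers of a single block}.

\begin{lemma}\label{cross}
Let $s\le t+1$, and let $I$ and $J$ be intervals of length at most $\ell\le n$
such that $I$ ends at $s-1$ and $J$ begins at $t+1$. Let $\zeta$ be a tensor
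product of $h\ge0$ point masses $\delta_{X_i}$ with fixed indices $i\in[s,t]$.
Then, for every event $G$,
$$
\la1_G\,\mu_I\otimes\zeta\otimes\mu_J\ra
\le Cu^{-h/2}\Big(\sqrt{\PP(G)\,|I|\,|J|}+\psi(\ell)\Big).
$$
\end{lemma}

\begin{proof}
Split $I$ and $J$ into the sets
$$
I_i:=\{k\in I:2^i\le s-k<2^{i+1}\},\qquad
J_j:=\{k\in J:2^j\le k-t<2^{j+1}\}.
$$
Suppose that $i\le j$. By Lemma \ref{coup}(a), outside an event of probability
$\varphi(2^i)$ the block $\mu_{I_i}$ equals a copy that is independent of
$\zeta$. Lemmas \ref{prod}(a) and \ref{one} and (\ref{triv}) give
$$
[\mu_{I_i}\otimes\zeta]_2\le Cu^{-h/2}\big(2^{i/2}+2^i\varphi(2^i)^{1/2}\big)
\le Cu^{-h/2}2^{i/2}.
$$
By Lemma \ref{coup}(b), outside an event of probability at most $\varphi(2^j)$
the block $\mu_{J_j}$ equals a copy that is independent of
$\mu_{I_i}\otimes\zeta$. Hence
$\mu_{I_i}\otimes\zeta\otimes\mu_{J_j}=\nu+\nu'$, where
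$$
[\nu]_2\le Cu^{-h/2}2^{(i+j)/2},\qquad \E|\nu'|\le2^{i+j+1}\varphi(2^j).
$$
The Cauchy--Schwarz inequality and (\ref{triv}) now yield
$$
\la1_G\,\mu_{I_i}\otimes\zeta\otimes\mu_{J_j}\ra\le
Cu^{-h/2}\Big(\PP(G)^{1/2}2^{(i+j)/2}+2^{i+j}\varphi(2^{\max(i,j)})\Big).
$$
For $i>j$ the same bound follows by treating $J_j$ first and $I_i$ second. It
remains to sum over $2^i\le|I|$ and $2^j\le|J|$, using
$\sum_{2^j\le\ell}4^j\varphi(2^j)\le4\psi(\ell)$.
\end{proof}

Let $I$ and $J$ be disjoint subintervals of an interval of length $\ell\le n$.
The longer one is the difference of two intervals adjacent to the shorter one.
So Lemma \ref{cross} gives
\begin{equation}\label{disj}
\la\mu_I\otimes\mu_J\ra\le C\Big(\sqrt{\ell\min(|I|,|J|)}+\psi(\ell)\Big)\le C\ell .
\end{equation}
In particular, $w(\ell):=\la\mu_{[1,\ell]}^{\otimes2}\ra$ satisfies
\begin{equation}\label{sub}
w(\ell_1+\ell_2)\le w(\ell_1)+w(\ell_2)+C(\ell_1+\ell_2).
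\end{equation}
Therefore $w(\ell)\le C\ell\log(2\ell)$. The next lemma removes this logarithm.

\begin{lemma}\label{two}
Let $q\le L\le n$ be powers of two. An $L$-block $\mu$ can be coupled with a sum
$\tilde\mu$ of $L/q$ independent $q$-blocks so that
$$
\la\mu^{\otimes2}-\tilde\mu^{\otimes2}\ra\le\theta_qL,\qquad\text{where}\quad
\theta_q:=C\sum_{j:\,2^j\ge q}\big(2^{-j/6}+2^{-j}\psi(2^j)\big).
$$
Moreover, if $kL\le n$, then a sum $\nu$ of $k$ independent copies of
$\mu-\tilde\mu$ satisfies $[\nu]_2\le\theta_q\sqrt{kL}$.
\end{lemma}

Note that $\theta_q\le C$ and $\theta_q\to0$ by (\ref{psi}).

\begin{proof}
Consider one halving, and put $\rho:=\alpha+\beta$ and $\rho':=\alpha'+\beta$.
Then
$$
\rho^{\otimes2}-\rho'^{\otimes2}=(\alpha^{\otimes2}-\alpha'^{\otimes2})
+(\alpha-\alpha')\otimes\beta+\beta\otimes(\alpha-\alpha').
$$
The first bracket is $1_\Gamma(\alpha_0^{\otimes2}-\alpha_0'^{\otimes2})$, plus
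$\alpha_0\otimes\gamma+\gamma\otimes\alpha_0+\gamma^{\otimes2}$, minus the same
three terms with primes. By the independence properties of $\Gamma$ and
(\ref{disj}),
$$
\la\alpha^{\otimes2}-\alpha'^{\otimes2}\ra
\le2\varepsilon\,w(\ell-g)+C\big(\sqrt{g\ell}+\psi(\ell)+g^2\big).
$$
Next,
$$
(\alpha-\alpha')\otimes\beta=1_\Gamma\,(\alpha-\alpha')\otimes\beta
+1_{\Gamma^c}\,(\gamma-\gamma')\otimes\beta .
$$
Lemma \ref{cross} applies to the terms with $\alpha$ and $\gamma$. The measures
$\alpha'$ and $\gamma'$ are independent of $\beta$, so their terms are bounded
by Lemmas \ref{prod}(a) and \ref{one} and the Cauchy--Schwarz inequality. Thus
$$
\la(\alpha-\alpha')\otimes\beta\ra
\le C\big(\sqrt\varepsilon\,\ell+\sqrt{g\ell}+\psi(\ell)\big).
$$
Using $w(\ell)\le C\ell\log(2\ell)$ and the values of $g$ and $\varepsilon$, we
obtain
$$
\la\rho^{\otimes2}-\rho'^{\otimes2}\ra\le C\big(\ell^{5/6}+\psi(\ell)\big).
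$$

Now halve $L/(2\ell)$ independent $2\ell$-blocks $\rho_b$ independently. The
tensor square of their sum changes by
$$
\sum_b(\rho_b^{\otimes2}-\rho_b'^{\otimes2})
+\sum_{b\ne c}\big((\rho_b-\rho_b')\otimes\rho_c+\rho_b'\otimes(\rho_c-\rho_c')\big).
$$
By Lemmas \ref{prod}(b) and \ref{one}, the second sum has seminorm
$[\,\cdot\,]_2$ at most $C\ell^{-1/6}L$. So the whole change has seminorm
$\la\,\cdot\,\ra$ at most $CL(\ell^{-1/6}+\psi(\ell)/\ell)$. Starting from
$\mu$, perform this operation for $\ell=L/2,L/4,\dots,q$, and call the result
$\tilde\mu$. Adding the errors gives the first claim. Adding the errors given by
the second part of Lemma \ref{one} gives the second.
\end{proof}

\begin{lemma}\label{block}
Let $T$ be a union of at most $m$ subintervals of an interval of length
$\ell\le n$. Then
$\la\mu_T^{\otimes a}\ra\le C\ell\,(\ell/\sqrt u)^{a-2}$ for $2\le a\le m$.
\end{lemma}

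\begin{proof}
Let $a=2$. By (\ref{disj}), it suffices to show that $w(\ell)\le C\ell$. Let $L$
be a power of two, and apply Lemma \ref{two} with $q=1$. The observations in
$\tilde\mu$ are independent, so $\la\tilde\mu^{\otimes2}\ra\le5L$ by
(\ref{triv}) and Lemma \ref{prod}(b). Hence $w(L)\le CL$. For a general $\ell$,
split off the largest power of two, use (\ref{sub}), and iterate. The remaining
length is more than halved at each step, so $w(\ell)\le C\ell$.

Let $a\ge3$. At most $C\ell^{a-1}$ tuples have a repeated index, and
(\ref{triv}) handles them. By symmetry it remains to consider
$i_1<\dots<i_a$. There are at most $\ell^{a-2}$ choices of the middle indices
$i_2,\dots,i_{a-1}$. For each choice, the sum over $i_1$ and $i_a$ is a signed
sum of at most $(2m)^2$ measures of the form treated in Lemma \ref{cross}, with
$h=a-2$. Each of them has seminorm at most $Cu^{-(a-2)/2}\ell$.
\end{proof}

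\noindent{\it Step 4. Deviations from the mean}.

\begin{lemma}\label{rio}
Let the mixing coefficients of $\xi_1,\dots,\xi_k$ be at most $\varphi(\cdot)$.
Let $Z=G(\xi_1,\dots,\xi_k)$, where the real function $G$ changes by at most $K$
when one argument is changed. Then $\|Z-\E Z\|_p\le CK\sqrt{kp}$ for $p\ge2$.
\end{lemma}

\begin{proof}
Fix $i$ and a point $o\in\XX$. For $i<j\le k+1$, let $G_j$ be $G$ with the
arguments numbered $i+1,\dots,j-1$ set equal to $o$. Then
$G=G_{k+1}+\sum_{i<j\le k}(G_j-G_{j+1})$. The $j$th summand is bounded by $K$,
and it does not depend on the arguments numbered $i+1,\dots,j-1$. Hence
$\E(Z\mid\xi_1,\dots,\xi_i)$ is within $2K\Phi$ of $\bar G_i(\xi_1,\dots,\xi_i)$,
where
$$
\bar G_i(y_1,\dots,y_i):=\E G(y_1,\dots,y_i,\xi_{i+1},\dots,\xi_k).
$$
Since $|\bar G_i-\bar G_{i-1}|\le K$, the martingale differences of $Z$ are
bounded by $5K\Phi$. Azuma's inequality completes the proof.
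\end{proof}

\noindent{\it Step 5. Conclusion}.
If $u\ge n$, the maximum in (\ref{main}) is at most
$n^{m/2}\sup\|f\|\le A(f,n,u)$, and there is nothing to prove. Let $u<n$, and
put
$$
L:=\lceil\sqrt{nu}\,\rceil,\qquad p:=u+m+8 .
$$

Cut $[1,n]$ into consecutive intervals of length $L$; the last one may be
shorter. Number them modulo $m+1$. For a nonempty set $S$ of residues, let $T_S$
be the union of the intervals whose residues are not in $S$. Every $m$-tuple of
indices misses at least one residue. By inclusion and exclusion, for every
$T\subset[1,n]$,
\begin{equation}\label{ie}
\mu_T^{\otimes m}=\sum_{S\ne\varnothing}(-1)^{|S|+1}\mu_{T\cap T_S}^{\otimes m}.
\end{equation}

Fix $S$, and call the maximal intervals of $T_S$ {\it runs}. They have length at
most $mL$, and consecutive runs are at least $L$ apart. So the joint law of the
observations in the runs is within $(n/L)\varphi(L)$, in total variation, of the
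product of their laws. We may therefore replace the runs by independent copies,
at the price of an event of probability at most
$(n/L)\varphi(L)\le\sqrt{n/u}\,\varphi(L)$. Let $\nu_b(k)$ be the counting
measure of the copy of the $b$th run, restricted to the times up to $k$.

Let $R$ be a set of runs, and let $n'$ be the total mass of the $\nu_b(k)$,
$b\in R$. We claim that
\begin{equation}\label{pow}
\Big[\sum_{b\in R}\nu_b(k)^{\otimes a}\Big]_p\le C\sqrt{n'}\,n^{(a-1)/2},
\qquad 1\le a\le m .
\end{equation}
Indeed, let $f_0$ be a kernel of order $a$ with $|f_0|_p\le1$, and let $Z$ be
the norm of its integral against this sum. Note that $|f_0|_2\le1$ and
$L/\sqrt u\le2\sqrt n$. The nonzero block lengths take at most $m+2$ values. So
for $a=1$, Lemma \ref{one} gives $\E Z\le C\sqrt{n'}$. For $a\ge2$, Lemma
\ref{block} gives $\E Z\le Cn'n^{(a-2)/2}$. A concatenation of independent
blocks has mixing coefficients at most $\varphi(\cdot)$, and changing one
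observation changes $Z$ by at most $CL^{a-1}u^{-a/2}$. By Lemma \ref{rio},
$$
\|Z-\E Z\|_p\le C\sqrt{n'p}\,L^{a-1}u^{-a/2}\le C\sqrt{n'}\,n^{(a-1)/2}.
$$
This proves (\ref{pow}).

Next, for $0\le j<k\le n$,
\begin{equation}\label{inc}
\Big[\sum_{b\in R}\big(\nu_b(k)^{\otimes a}-\nu_b(j)^{\otimes a}\big)\Big]_p
\le C\Big(\frac{k-j}{n}\Big)^{1/4}n^{a/2}.
\end{equation}
If $k-j<u$, this follows from (\ref{triv}), because the total variation is at
most $C(k-j)L^{a-1}$. If $k-j\ge u$, keep only the runs that meet $(j,k]$, since
the others contribute nothing. For them
$n'\le k-j+mL\le C\sqrt{n(k-j)}$, and (\ref{inc}) follows from (\ref{pow}).

Put $W(k):=f\big((\sum_b\nu_b(k))^{\otimes m}\big)$. By (\ref{pow}), (\ref{inc})
and Lemma \ref{prod}(c),
$$
\|W(k)-W(j)\|_p\le C\Big(\frac{k-j}{n}\Big)^{1/4}n^{m/2}|f|_p .
$$
Every $W(k)$ is a sum of increments over dyadic intervals, with at most one
interval of each length. Since $p\ge8$,
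$$
\Big\|\max_{k\le n}\|W(k)\|\Big\|_p\le Cn^{m/2}|f|_p
\sum_{2^i\le n}\Big(\frac n{2^i}\Big)^{1/p-1/4}\le Cn^{m/2}A(f,n,u),
$$
where the last step uses Lemma \ref{iid}. By Markov's inequality, the maximum
exceeds $e$ times this bound with probability at most
$e^{-p}\le2^{-m-1}e^{-u}$. Now use (\ref{ie}) with $T=[1,k]$. There are fewer
than $2^{m+1}$ sets $S$, and (\ref{main}) follows.

For sums over distinct indices, delete the tuples with a repeated time index
from every tensor power in this step. Identity (\ref{ie}) and the proof of Lemma
\ref{prod}(c) are unchanged. The bound of Lemma \ref{block} remains true by
(\ref{triv}), since at most $C\ell^{a-1}$ tuples are deleted. The rest of the
argument is the same. \qed

\bigskip\noindent{\it Proof of Theorem \ref{T2}}.
We use the seminorms with $u=1$ and $p=2$. By Lemma~\ref{iid}, the kernels in
(\ref{appr}) satisfy $|f|_2\le C$. Independent variables $Z_b\in[0,M]$ satisfy
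$\E(\sum Z_b)^2\le(\sum\E Z_b+M)^2$. So, for independent random measures with
$|\nu_b|\le M$,
\begin{equation}\label{l2}
\Big[\sum_b\nu_b\Big]_2\le\sum_b\la\nu_b\ra+M .
\end{equation}

Let $\kappa=\kappa_n\to0$. Let $L_0$ be the largest power of two not exceeding
$\kappa\sqrt n$, and put $d:=\lceil\kappa^2\sqrt n\,\rceil$ and $L:=L_0+d$. Then
$(n/L)\varphi(d)\le2\kappa^{-3}d\varphi(d)$. Since $k\varphi(k)\to0$, we can let
$\kappa$ decrease so slowly that
$$
d\to\infty,\qquad d=o(L),\qquad L=o(\sqrt n\,),\qquad (n/L)\varphi(d)\to0 .
$$
Cut $[1,n]$ into intervals of length $L$. Let $T$ consist of the first $L_0$
points of each complete interval.

We first show that
\begin{equation}\label{gaps}
n^{-m/2}f\big(\mu_{[1,n]}^{\otimes m}-\mu_T^{\otimes m}\big)\to0
\quad\text{in probability, uniformly in }f.
\end{equation}
Apply (\ref{ie}), with the present $L$, to $[1,n]$ and to $T$, and fix $S$.
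Outside an event of probability $o(1)$, the runs may be replaced by independent
copies. Let $\nu_b$ be the counting measure of the $b$th copy, and let $\nu_b'$
be its part with times in $T$. For a set $R$ of runs put
$$
\Delta_a:=\Big[\sum_{b\in R}(\nu_b^{\otimes a}-\nu_b'^{\otimes a})\Big]_2 .
$$
Each $\nu_b-\nu_b'$ consists of at most $m$ blocks of length $d$. For the last
run there may also be one block shorter than $L$. Lemma \ref{one} gives
$$
\Delta_1\le C\big(\sqrt{nd/L}+\sqrt L\,\big)=o(\sqrt n\,).
$$
By (\ref{disj}), Lemma \ref{block} and (\ref{psi}), every run but the last
satisfies
$$
\la\nu_b^{\otimes2}-\nu_b'^{\otimes2}\ra\le C\big(\sqrt{dL}+\psi(mL)\big)=o(L).
$$
For the last run this seminorm is at most $CL$. Hence $\Delta_2=o(n)$ by
(\ref{l2}). For $a\ge2$, Lemma \ref{block} and (\ref{l2}) also give
\begin{equation}\label{high}
\Big[\sum_{b\in R}\nu_b^{\otimes a}\Big]_2,\
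\Big[\sum_{b\in R}\nu_b'^{\otimes a}\Big]_2\le C(nL^{a-2}+L^a).
\end{equation}
This is at most $Cn$ for $a=2$ and is $o(n^{a/2})$ for $a\ge3$. For $a=1$ both
seminorms are at most $C\sqrt n$. So Lemma \ref{prod}(c) applies with
$\theta=o(1)$, and (\ref{gaps}) follows.

We now construct the $Y_j$. Outside an event of probability at most
$(n/L)\varphi(d)=o(1)$, the $L_0$-blocks that make up $\mu_T$ coincide with
independent copies. Denote these copies by $\nu_b$. Couple them, independently,
with sums $\nu_b'$ of $L_0/q$ independent $q$-blocks as in Lemma \ref{two}. This
produces $N=\lfloor n/L\rfloor L_0/q$ independent copies of $(X_1,\dots,X_q)$,
and $Nq/n\to1$.

For these pairs, Lemma \ref{two} and (\ref{l2}) give
$$
\Delta_1\le\theta_q\sqrt n,\qquad \Delta_2\le\theta_qn+2L^2 .
$$
Let $a\ge3$. The bound (\ref{high}) still holds for the $\nu_b$. Expand
$\nu_b'^{\otimes a}$ over partitions, as in the proof of Lemma \ref{prod}(c),
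with respect to the independent $q$-blocks. In Lemma \ref{prod}(b), a class of
size one contributes a factor at most $C\sqrt L$, by Lemma \ref{one}. A class of
size $s\ge2$ contributes at most $Lq^{s-1}$, by (\ref{triv}). Hence
$\la\nu_b'^{\otimes a}\ra\le Cq^aL^{a/2}$. For fixed $q$, (\ref{l2}) now gives
$\Delta_a=o(n^{a/2})$. By Lemma \ref{prod}(c),
$$
\limsup_{n\to\infty}\ n^{-m/2}
\Big[\Big(\sum_b\nu_b\Big)^{\otimes m}-\Big(\sum_b\nu_b'\Big)^{\otimes m}\Big]_2
\le C\theta_q .
$$
Since $\theta_q\to0$, this bound, Chebyshev's inequality and (\ref{gaps}) prove
(\ref{appr}). \qed

\bigskip\noindent{\it Proof of the Corollary}.
(i) A finite subclass of $\FF$ is one canonical kernel with values in a
finite-dimensional space with the maximum norm. Consider a sum $D$ for this
kernel, with $|I|=r$. Symmetrize each of its $r$ independent samples, which
costs a factor $2^r$. Given the samples, we obtain a Rademacher chaos process of
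order $r$. Its $L_2$ metric is that of $L_2(Q)$, where $Q$ is the product of the
empirical distributions and the masses $\delta_{t_i}$. The expected supremum of
the increments of such a process is at most a constant times the integral of the
$(r/2)$th power of its metric entropy (de la Pe\~na and Gin\'e, 1999,
Section~5.1). Hence $A_r\le CJ_r$ for all $n$ and all finite subclasses. Apply
Theorem \ref{T1} and let the subclass increase to $\FF$.

(ii) Fix $q$. Let $f_q(y_1,\dots,y_m)$ be the sum of $f$ over all choices of one
coordinate from each $y_i\in\XX^q$. This kernel is canonical for the law of
$Y_1$, and $n^{m/2}V_{n,q}(f)$ is the sum of $f_q$ over all $m$-tuples of
$Y_1,\dots,Y_N$. Sort the tuples by the partition that records their
coincidences, and apply Hoeffding's decomposition to each part. We obtain
finitely many terms
$$
c_n\,N^{-r/2}\sum_{j_1,\dots,j_r\ {\rm distinct}}(\Pi f)(Y_{j_1},\dots,Y_{j_r}),
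\qquad 0\le r\le m,
$$
with symmetric canonical kernels $\Pi f$. Suppose that the partition has $s$
classes, of which $s-r$ are integrated out. The term vanishes if one of the
latter has size one. Otherwise $m\ge r+2(s-r)$. Then $c_n$, which is asymptotic
to a constant times $N^{s-r/2-m/2}$, converges.

Each value of $\Pi f$ is the integral of $f$ against a signed measure of
uniformly bounded variation. So there is a constant $K$ such that, for every
probability measure $Q$, we have $\|\Pi h\|_{L_2(Q)}\le K\|h\|_{L_2(Q')}$ for
some probability measure $Q'$ and all bounded $h$. Thus the class $\Pi\FF$ has a
finite integral $J_r$. For independent observations, the normalized $U$-process
of a countable uniformly bounded canonical class of order $r$ with $J_r<\infty$
is asymptotically tight (Arcones and Gin\'e, 1993, Section~5; de la Pe\~na and
Gin\'e, 1999, Section~5.3). Finitely many normalized canonical $U$-statistics
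with square integrable kernels converge jointly in distribution (Rubin and
Vitale, 1980). Hence $V_{n,q}$ converges in $\ell^\infty(\FF)$ to a tight limit.

The coupling in Theorem \ref{T2} does not depend on the kernel, and the bound
$A_r\le CJ_r$ is uniform over finite subclasses. Therefore
$$
\lim_{q\to\infty}\limsup_{n\to\infty}\,
\PP\Big(\sup_{f\in\FF}|V_n(f)-V_{n,q}(f)|>x\Big)=0\qquad\text{for all }x>0 .
$$
It follows that the finite-dimensional distributions of $V_n$ are Cauchy in the
Prokhorov metric. It also follows that $V_n$ inherits from $V_{n,q}$ the
criterion of asymptotic tightness by small oscillations on the cells of a finite
partition of $\FF$. These two facts give (ii); see van der Vaart and Wellner,
1996, Theorems 1.5.4 and 1.5.6.

(iii) Apply (i) with $n=2^j$ and $u=2\log j$, $j\ge2$. The right-hand sides of
(\ref{main}) are summable in $j$, because
$\sum_j2^{j/2}\varphi(\lceil2^{j/2}\rceil)\le C$. Since $J_0=1$, the threshold
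is $(C+o(1))u^{m/2}$. The Borel--Cantelli lemma completes the proof. \qed

\begin{center}
{\bf References}
\end{center}

{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Adamczak, R., 2006. Moment inequalities for $U$-statistics. Ann. Probab.
34, 2288--2314.
\item Arcones, M.A., Gin\'e, E., 1993. Limit theorems for $U$-processes. Ann.
Probab. 21, 1494--1542.
\item Arcones, M.A., Gin\'e, E., 1994. $U$-processes indexed by
Vapnik--\v{C}ervonenkis classes of functions with applications to asymptotics
and bootstrap of $U$-statistics with estimated parameters. Stochastic Process.
Appl. 52, 17--38.
\item Arcones, M.A., Gin\'e, E., 1995. On the law of the iterated logarithm for
canonical $U$-statistics and processes. Stochastic Process. Appl. 58, 217--245.
\item Arcones, M.A., Yu, B., 1994. Central limit theorems for empirical and
$U$-processes of stationary mixing sequences. J. Theoret. Probab. 7, 47--71.
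\item Berbee, H.C.P., 1979. Random Walks with Stationary Increments and Renewal
Theory. Mathematisch Centrum, Amsterdam.
\item Borisov, I.S., 1991. Approximation of distributions of von Mises
statistics with multidimensional kernels. Siberian Math. J. 32, 554--566.
\item Borisov, I.S., Volodko, N.V., 2009. Exponential inequalities for the
distributions of canonical $U$- and $V$-statistics of dependent observations.
Siberian Adv. Math. 19, 1--12.
\item Borisov, I.S., Volodko, N.V., 2015. A note on exponential inequalities for
the distribution tails of canonical von Mises' statistics of dependent
observations. Statist. Probab. Lett. 96, 287--291; arXiv:0907.0058.
\item Borisov, I.S., Zhechev, V.A., 2018. Exponential inequalities for the
distributions of $V$-processes based on dependent observations. Mat. Tr. 21(2),
102--116.
\item de la Pe\~na, V.H., Gin\'e, E., 1999. Decoupling: From Dependence to
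Independence. Springer, New York.
\item Duchemin, Q., De Castro, Y., Lacour, C., 2023. Concentration inequality
for $U$-statistics of order two for uniformly ergodic Markov chains. Bernoulli
29; arXiv:2011.11435.
\item Gin\'e, E., Lata{\l}a, R., Zinn, J., 2000. Exponential and moment
inequalities for $U$-statistics. In: High Dimensional Probability II.
Birkh\"auser, Boston, 13--38.
\item Giraudo, D., 2026. Functional central limit theorems for $U$-statistics of
beta-mixing data. arXiv:2605.30999.
\item Han, F., 2018. An exponential inequality for $U$-statistics under mixing
conditions. J. Theoret. Probab. 31, 556--578.
\item Hoeffding, W., 1963. Probability inequalities for sums of bounded random
variables. J. Amer. Statist. Assoc. 58, 13--30.
\item Ibragimov, I.A., 1975. A note on the central limit theorem for dependent
random variables. Theory Probab. Appl. 20, 135--141.
\item Ledoux, M., Talagrand, M., 1991. Probability in Banach Spaces. Springer,
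Berlin.
\item Nolan, D., Pollard, D., 1988. Functional limit theorems for $U$-processes.
Ann. Probab. 16, 1291--1298.
\item Rio, E., 2000. In\'egalit\'es de Hoeffding pour les fonctions
lipschitziennes de suites d\'ependantes. C. R. Acad. Sci. Paris S\'er. I 330,
905--908.
\item Rio, E., 2009. Moment inequalities for sums of dependent random variables
under projective conditions. J. Theoret. Probab. 22, 146--163.
\item Rubin, H., Vitale, R.A., 1980. Asymptotic distribution of symmetric
statistics. Ann. Statist. 8, 165--170.
\item Shen, Y., Han, F., Witten, D., 2020. Exponential inequalities for
dependent $V$-statistics via random Fourier features. Electron. J. Probab. 25;
arXiv:2001.01297.
\item Sherman, R.P., 1994. Maximal inequalities for degenerate $U$-processes
with applications to optimization estimators. Ann. Statist. 22, 439--459.
\item van der Vaart, A.W., Wellner, J.A., 1996. Weak Convergence and Empirical
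Processes. Springer, New York.
\item Yoshihara, K., 1976. Limiting behavior of $U$-statistics for stationary,
absolutely regular processes. Z. Wahrsch. Verw. Gebiete 35, 237--252.
\end{list}}

\end{document}
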